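# Second-order minimax estimation of quantiles of distributions with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed level $p$ and i.i.d. samples of size $n\to\infty$, we determine up to $O(n^{-2})$ the minimax mean squared error, in variance units, of estimating the $p$th quantile over all distributions with finite positive variance. It is attained to this order by an explicit combination of the sample mean and the two sample semideviations. For single order statistics the leading term is at least twice as large. For the best $L$-statistics the term of order $1/n$ is at least four times as large.

*MSC:* 62G30; 62C20

*Keywords:* Quantile; Order statistic; $L$-statistic; Mean squared error; Second-order minimaxity; Semideviation

## 1. Results

Let $X,X_1,\dots,X_n$ be independent with distribution function $F$, mean $\mu$ and variance $0<\sigma^2<\infty$, and let $X_{1:n}\le\dots\le X_{n:n}$ be the ordered sample. Fix $0<p<1$, call $\theta$ a $p$th quantile if $F(\theta-)\le p\le F(\theta)$, and put

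$$q=1-p,\qquad \beta=\frac1{2\sqrt{pq}},\qquad \kappa=\frac{p^2+q^2}{4pq}.$$

Okolewski and Rychlik (2001) found the exact range of the bias of $X_{j:n}$ for $j/n=p$, in $\sigma$ units. They observed that its largest absolute value tends to $\beta$ rather than to zero. We ask what further observations are worth in this setting when every estimator is allowed and variance is counted along with bias. For a measurable function $T$ of the sample define

$$R_n(T)=\sup_{F,\theta}\frac{E_F(T-\theta)^2}{\sigma^2},$$

where $F$ runs over all distributions as above and $\theta$ over their $p$th quantiles.

The closest earlier work treats bias and variance separately, and for particular classes of estimators. Papadatos (1995) maximized the variance of an order statistic in $\sigma^2$ units. Bieniek and Pańczyk (2023) and Pańczyk (2023) used sharp bias bounds to select an order statistic, or a combination of two adjacent ones. Single order statistics are optimal under equivariance with respect to all increasing transformations (Zieliński, 1999). Wang et al. (2023, Appendix I) noted that no estimator of a Bernoulli median is uniformly consistent in mean square. For $p=1/2$, the inequality $|\mu-\theta|\le\sigma$ of Hotelling and Solomons (1932) gives $R_n(\bar X)=1+1/n$ for the sample mean. We know of no earlier second-order evaluation of the minimax risk. We show that for fixed $p$ and $n\to\infty$,

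$$\inf_T R_n(T)=\frac1{4pq}+\frac{(p^2+q^2)^2}{16p^2q^2\,n}+O(n^{-2}).\tag{1}$$

To define the estimators, write $y^\pm=\max\{\pm y,0\}$ and

$$S_\pm^2=\frac1n\sum_{i=1}^n\big[(X_i-\bar X)^\pm\big]^2,\qquad S^2=S_+^2+S_-^2,\qquad c=\frac{(q-p)(1+3pq)}{16pq}.$$

Set

$$T_n=\bar X+\Big(\frac12-\frac cn\Big)\frac{S_+}{\sqrt q}-\Big(\frac12+\frac cn\Big)\frac{S_-}{\sqrt p}.\tag{2}$$

For the median this is $\bar X+(S_+-S_-)/\sqrt2$. A second estimator uses (2) only when the data are sparse near the sample quantile. With $j_n=\lceil np\rceil$, $k_n=\lceil n^{2/3}\rceil+1$, and $n$ so large that $k_n<j_n\le n-k_n$, let

$$\tilde T_n=\begin{cases}X_{j_n:n}&\text{if } X_{j_n+k_n:n}-X_{j_n-k_n:n}\le S/2,\\ T_n&\text{otherwise.}\end{cases}$$

**Proposition 1.** (i) *For every $n$, every estimator $T$ and every $0\le\varepsilon<\min\{p,q\}$,*

$$R_n(T)\ge\frac{\big[\sqrt{p(p-\varepsilon)}+\varepsilon+\sqrt{q(q-\varepsilon)}\,\big]^{2n}}{4pq-2\varepsilon(p^2+q^2)}.\tag{3}$$

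*For fixed $p$ and $\varepsilon=(p^2+q^2)/n$, the right-hand side is $\beta^2+\kappa^2/n+O(n^{-2})$.*

(ii) *For fixed $p$, both $R_n(T_n)$ and $R_n(\tilde T_n)$ equal $\beta^2+\kappa^2/n+O(n^{-2})$. In particular, (1) holds.*

(iii) *If $F$ is fixed and has a unique $p$th quantile, then almost surely $\tilde T_n=X_{j_n:n}$ for all large $n$.*

The next two propositions show that (1) cannot be attained by $L$-statistics, that is, by sums $\sum_j w_jX_{j:n}$ with nonrandom real weights. In Proposition 2 the case $p>1/2$ follows by reflection.

**Proposition 2.** *Fix $p\le1/2$. As $n\to\infty$, the infimum over all $L$-statistics satisfies*

$$\inf_L R_n(L)=\beta^2+\frac1{4p^2n}+o(n^{-1}).\tag{4}$$

*It is attained to this order by the mean of the lowest fraction $2p$ of the sample, $L_n=(2p)^{-1}\int_0^{2p}X_{\lceil nu\rceil:n}\,du$. For every $n$,*

$$R_n(L_n)\le\beta^2\Big(1+\frac{q-p}{p}\,e^{-2np^2}\Big)^2+\frac1{4p^2n}.\tag{5}$$

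Let $F_{j:n}$ and $f_{j:n}$ denote the distribution function and density of the beta law with parameters $j$ and $n+1-j$.

**Proposition 3.** *For all $p$ and $1\le j\le n$,*

$$R_n(X_{j:n})\ge\frac{\max\{F_{j:n}(p),\,1-F_{j:n}(p)\}}{pq}\ge2\beta^2.\tag{6}$$

*The first inequality is an equality if $p=j/n$ and either $3\le j<n$ or $2=j<n\le6$.*

## 2. Remarks

1. Formula (2) comes from a population inequality. Let $\sigma_\pm^2=E[(X-\mu)^\pm]^2$. By Markov's inequality, every $p$th quantile lies in
$$\big[\mu-\sigma_-/\sqrt p,\ \mu+\sigma_+/\sqrt q\,\big].$$
By the Schwarz inequality, the half-length of this interval is at most $\beta\sigma$. Its endpoints are mean–semideviation functionals of the kind used in risk theory (Ogryczak and Ruszczyński, 1999). The statistic $T_n$ is the empirical midpoint, with a correction of order $1/n$ for its bias at the two-point law with weights $p,q$. As the weight of the lower atom of a law on $\{0,1\}$ passes through $p$, the midpoint has derivative $-\kappa$. This accounts for the term $\kappa^2/n$.

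2. For the median, the maximal risks of $X_{n/2:n}$ ($n$ even), $\bar X$ and $T_n$ are, respectively,
$$2+o(1),\qquad 1+\frac1n,\qquad 1+\frac1{4n}+O(n^{-2}).$$
For $p\le1/2$, the ratio of the second terms of (4) and (1) is $[2q/(p^2+q^2)]^2\ge4$. So $L$-statistics asymptotically need at least four times as many observations to come within a given small distance of $\beta^2$.

3. The bounds in Proposition 1 of Okolewski and Rychlik (2001) are attained by a two-point law. The laws behind (3) have a third atom, placed at the mean of that law. Its optimal mass $(p^2+q^2)/n$ amounts to less than one expected observation.

4. The statistic $T_n$ is in general inconsistent. By Proposition 1(iii), $\tilde T_n$ is strongly consistent at every $F$ with finite positive variance and a unique $p$th quantile, and it shares any limit law of the sample quantile there. Second-order minimaxity therefore costs nothing in the usual pointwise asymptotics.

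5. The results persist if only distributions with smooth positive densities are admitted. All the lower bounds use finitely supported laws. An arbitrarily small change of the weights makes the chosen quantile unique, and one can then convolve with a narrow normal law. Quantiles, variances and the mean squared error of a given $L$-statistic change arbitrarily little, and convolution does not decrease the affinity in Lemma 1.

6. The remainders depend on $p$. We make no claim for $p$ tending to $0$ or $1$ with $n$, and we do not claim that $T_n$ is exactly minimax for finite $n$.

## 3. Proofs

Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $p$, and in Lemma 4 also on $K$. We write $N_u$ for a binomial variable with parameters $n,u$. We realize the sample as $X_i=Q(U_i)$, where $Q$ is the quantile function and the $U_i$ are independent and uniform on $(0,1)$. If $0$ is a $p$th quantile, then $Q\le0$ on $(0,p)$ and $Q\ge0$ on $(p,1)$.

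The first lemma is a version of the two-hypothesis bound of Le Cam (1973).

**Lemma 1.** *Let $F_0,F_1$ have $p$th quantiles $\theta_0,\theta_1$, finite positive variances $\sigma_0^2,\sigma_1^2$, and affinity $\rho=\int\sqrt{dF_0\,dF_1}$. Then every estimator satisfies*

$$R_n(T)\ge\frac{(\theta_1-\theta_0)^2\rho^{2n}}{2(\sigma_0^2+\sigma_1^2)}.$$

**Proof.** Let $g_0,g_1$ be the densities of the sample with respect to a common measure. Pointwise minimization in $T$ gives

$$(\sigma_0^2+\sigma_1^2)R_n(T)\ge\int\big[(T-\theta_0)^2g_0+(T-\theta_1)^2g_1\big]\ge(\theta_1-\theta_0)^2\int\frac{g_0g_1}{g_0+g_1}.$$

By the Schwarz inequality, the last integral is at least $\frac12(\int\sqrt{g_0g_1})^2=\frac12\rho^{2n}$. □

The three parts of Lemma 2 are due to Hoeffding (1963), Efron and Stein (1981), and Chapman and Robbins (1951), respectively.

**Lemma 2.** (a) *For $t>0$, each of $P(N_p-np\ge nt)$ and $P(N_p-np\le-nt)$ is at most $e^{-2nt^2}$.*

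(b) *If $T$ is a square integrable symmetric statistic, and $T'$ results from replacing $X_1$ by an independent copy, then $\operatorname{Var}T\le\frac n2E(T-T')^2$.*

(c) *For every function $W$ on $\{0,\dots,n\}$ and $0<y<1$,*

$$[EW(N_y)-EW(N_p)]^2\le\Big[\Big(1+\frac{(y-p)^2}{pq}\Big)^n-1\Big]\operatorname{Var}W(N_p).$$

We also need two elementary cases of the inequality of Moriguti (1953).

**Lemma 3.** *Let $H$ be a continuous distribution function on $[0,1]$, and let $g\ge0$.*

(a) *If $H(u)\le uH(p)/p$ on $[0,p]$ and $g$ is nonincreasing on $(0,p)$, then $\int_0^pg\,dH\le p^{-1}H(p)\int_0^pg\,du$.*

(b) *If $H$ is concave on $[p,1]$ and $g$ is nondecreasing on $(p,1)$, then $\int_p^1g\,dH\le q^{-1}[1-H(p)]\int_p^1g\,du$.*

**Proof.** The inequalities hold for indicators of $(0,u)$, $u\le p$, and of $(u,1)$, $u\ge p$, respectively. Integrate over the level sets of $g$. □

For $0<\eta<\min\{p,q\}$ put $\mathcal B_\eta=[p-\eta,p+\eta]\times[0,\eta]^2$, with coordinates $(x,s,\varepsilon)$.

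**Lemma 4.** *Let $K$ be infinitely differentiable near $\mathcal B_\eta$. Put $x=N_p/n$, $\xi=x-p$ and $\Omega=\{|\xi|\le n^{-1/3}\}$. Then, uniformly in $0\le\varepsilon\le\eta$,*

$$E[K(x,1/n,\varepsilon);\Omega]=K(p,0,\varepsilon)+\frac1n\Big(K_s+\frac{pq}2K_{xx}\Big)(p,0,\varepsilon)+O(n^{-2}).$$

**Proof.** Expand $K$ to third order in $\xi$ and to first order in $s$. The remainder is $O(\xi^4+s^2)$. We have $E\xi=0$, $E\xi^2=pq/n$ and $|E\xi^3|+E\xi^4=O(n^{-2})$. By Lemma 2(a), restriction to $\Omega$ changes each moment by at most $2\exp(-2n^{1/3})$. □

The main step is to bound $T_n^2$, sample by sample, by an expression whose mean involves only two moments of $F$. Define the following functions of $(x,s,\varepsilon)$:

$$a=\frac{1/2-cs}{\sqrt q},\qquad b=\frac{1/2+cs}{\sqrt p},\qquad m=(1-b\sqrt x)(1-x)+ax\sqrt{1-x},$$

$$\lambda=\frac{(1-b\sqrt x)(1-x)}m-\varepsilon,\qquad A=\frac{a^2}{1-\lambda},\qquad B=\frac{(1-b\sqrt x)^2}\lambda-xA.$$

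For $s=1/n$ we have $T_n=\bar X+aS_+-bS_-$, and $m$ is the value of $T_n$ at a sample of $nx$ zeros and $n(1-x)$ ones.

**Lemma 5.** *There are $\eta$ and $C$, depending only on $p$, with the following properties. The above functions are infinitely differentiable near $\mathcal B_\eta$, and $0<\lambda<1$ and $B\le A$ on $\mathcal B_\eta$. If $(x,1/n,\varepsilon)\in\mathcal B_\eta$ and the sample can be split into $nx$ nonpositive and $n(1-x)$ nonnegative values, then*

$$\max\{T_n^2,\,S^2/4\}\le AS^2+B\bar X^2+C(\bar X^-)^2.\tag{7}$$

**Proof.** At $(p,0,0)$ we have

$$m=\tfrac12,\quad\lambda=q,\quad A=\beta^2,\quad B=0,\quad a^2=p\beta^2,\quad b^2=q\beta^2.$$

Fix $\max\{p,q\}<\omega_1<\omega_2<1$. For small $\eta$ the functions are smooth, and on $\mathcal B_\eta$ we have $0<\lambda<1$ and

$$0<a,b\le\sqrt{\omega_1}\,\beta,\qquad A-\frac{|B|}{\min\{x,1-x\}}\ge\omega_2\beta^2.$$

In particular $B\le A$.

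If $\bar X\ge0$, the nonpositive values give $S_-^2\ge x\bar X^2$. If $\bar X\le0$, the nonnegative values give $S_+^2\ge(1-x)\bar X^2$. In both cases $\bar X^2\le S^2/\min\{x,1-x\}$. As $\beta\ge1$ and $\omega_2>1/2$, it follows that

$$AS^2+B\bar X^2\ge\omega_2\beta^2S^2\ge S^2/4.\tag{8}$$

Suppose that $\bar X\ge0$ and $T_n\ge0$. Then

$$0\le T_n\le(1-b\sqrt x)\bar X+a\sqrt{S^2-x\bar X^2},$$

and the inequality $(u+v)^2\le u^2/\lambda+v^2/(1-\lambda)$ yields $T_n^2\le AS^2+B\bar X^2$.

In every other case $|T_n|\le\bar X^-+\max\{a,b\}S$. Hence $T_n^2\le\omega_2\beta^2S^2+C(\bar X^-)^2$ with $C=\omega_2/(\omega_2-\omega_1)$, and (8) completes the proof. □

**Proof of Proposition 1.** (i) Let $F_0$ and $F_1$ give the points $0,q,1$ the masses $(p,\varepsilon,q-\varepsilon)$ and $(p-\varepsilon,\varepsilon,q)$, respectively. We may take $\theta_0=0$ and $\theta_1=1$. Computing second moments about $q$ shows that

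$$\sigma_0^2\le pq-\varepsilon p^2,\qquad\sigma_1^2\le pq-\varepsilon q^2.$$

The affinity $\rho$ is the bracket in (3), so Lemma 1 proves (3).

Further, $\rho=1-\varepsilon^2/(8pq)+O(\varepsilon^3)$, and the denominator in (3) is $4pq(1-2\kappa\varepsilon)$. For $\varepsilon=4pq\kappa/n$ the bound becomes

$$\beta^2\Big(1-\frac{4pq\kappa^2}n\Big)\Big(1+\frac{8pq\kappa^2}n\Big)+O(n^{-2})=\beta^2+\frac{\kappa^2}n+O(n^{-2}).$$

(ii) By (i), only the upper bound is needed. Both estimators are location and scale equivariant, so let $\theta=0$ and $\sigma=1$. Put $I_i=\mathbf 1\{U_i>p\}$ and $x=1-\bar I$, and define $\xi$ and $\Omega$ as in Lemma 4.

On $\Omega$, both $0$ and $X_{j_n:n}$ lie between $X_{j_n-k_n:n}$ and $X_{j_n+k_n:n}$. Therefore $T=T_n$ and $T=\tilde T_n$ both satisfy

$$T^2\le\max\{T_n^2,S^2/4\}\ \text{ on }\Omega,\qquad T^2\le C\sum_iX_i^2\ \text{ everywhere}.\tag{9}$$

We use no other property of $T$. Changing the signs of the data and interchanging $p$ and $q$ turns $T_n$ into $-T_n$ and preserves (9). We may thus assume that $\mu\ge0$.

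Write $X_i=dI_i+Z_i$ with $d=\mu/q\ge0$, so that $EZ_1=0$. Define

$$v_0=E(1-I_1)Z_1^2,\qquad v_1=EI_1Z_1^2,\qquad v_2=2d\,EI_1Z_1,\qquad\delta=v_0+v_1+v_2.$$

All the $v_i$ are nonnegative, because $EI_1Z_1=EX^+-\mu=EX^-$. The condition $\sigma=1$ reads $d^2pq=1-\delta$, so $0\le\delta\le1$ and $EX^2=1+d^2q^2\le1/p$. Since $\bar X\ge\bar Z$,

$$E(\bar X^-)^2\le E\bar Z^2\le\delta/n.\tag{10}$$

Let $E_*$ denote conditional expectation given $I_1,\dots,I_n$. We have $E_*X_i^2\le EX^2/\min\{p,q\}$, so (9) and Lemma 2(a) give

$$E[T^2;\Omega^c]\le Cn\exp(-2n^{1/3})=O(n^{-2}).\tag{11}$$

Now take $n\ge\eta^{-3}$, $s=1/n$ and $0\le\varepsilon\le\eta$, so that Lemma 5 applies on $\Omega$. We have

$$S^2=d^2x(1-x)+2d\big[\overline{IZ}-(1-x)\bar Z\big]+\overline{Z^2}-\bar Z^2,$$

$$\bar X^2=d^2(1-x)^2+2d(1-x)\bar Z+\bar Z^2,$$

and

$$E_*\bar Z=-\frac{\xi}{pq}EI_1Z_1,\qquad E_*\overline{IZ}=\frac{1-x}qEI_1Z_1,\qquad E_*\overline{Z^2}=\frac xpv_0+\frac{1-x}qv_1.$$

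The definitions of $\lambda$, $A$ and $B$ imply

$$Ax(1-x)+B(1-x)^2=m^2\Big[\frac{(\lambda+\varepsilon)^2}\lambda+\frac{(1-\lambda-\varepsilon)^2}{1-\lambda}\Big]=m^2\Big[1+\frac{\varepsilon^2}{\lambda(1-\lambda)}\Big].$$

Dropping the term $(B-A)\bar Z^2\le0$, we obtain on $\Omega$

$$E_*(AS^2+B\bar X^2)\le\frac{1-\delta}{pq}\,m^2(1+C\varepsilon^2)+v_0K_0+v_1K_1+v_2K_2,\tag{12}$$

where

$$K_0=\frac{Ax}p,\qquad K_1=\frac{A(1-x)}q,\qquad K_2=\frac{(1-x)(Ax-B\xi)}{pq}.$$

At $(p,0,\varepsilon)$ each $K_i$ equals $\beta^2p/(p+\varepsilon)\le\beta^2-\varepsilon$. By Lemma 4,

$$E[K_i;\Omega]\le\beta^2-\varepsilon+C/n,\qquad i=0,1,2.\tag{13}$$

To treat $m$, use the expansions

$$x\sqrt{\frac{1-x}q}=p+\Big(1-\frac p{2q}\Big)\xi-\Big(\frac1{2q}+\frac p{8q^2}\Big)\xi^2+O(|\xi|^3),$$

$$(1-x)\sqrt{\frac xp}=q-\Big(1-\frac q{2p}\Big)\xi-\Big(\frac1{2p}+\frac q{8p^2}\Big)\xi^2+O(|\xi|^3).$$

They give

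$$m=\frac12-\kappa\xi+\frac c{pq}\xi^2-cs+O(|\xi|^3+s|\xi|).$$

For $K=m^2$ we thus have $K_s=-c$ and $K_{xx}/2=\kappa^2+c/(pq)$ at $x=p$, $s=0$. By Lemma 4,

$$E[m^2;\Omega]=\frac14+\frac{pq\kappa^2}n+O(n^{-2}).\tag{14}$$

Combining (7) and (9)–(14), we arrive at

$$ET^2\le\beta^2+\frac{\kappa^2}n+\delta\Big(\frac{C_1}n-\varepsilon\Big)+C_1\Big(\varepsilon^2+\frac1{n^2}\Big),$$

where $C_1$ does not depend on $F$, $n$ or $\varepsilon$. For large $n$ we may choose $\varepsilon=C_1/n$. This removes the only term that depends on $F$, and proves (ii).

(iii) If $\theta$ is unique, then $X_{j_n\pm k_n:n}\to\theta$ almost surely, because $(j_n\pm k_n)/n\to p$. Also $S\to\sigma>0$ almost surely. □

**Proof of Proposition 2.** For $L=\sum_jw_jX_{j:n}$ put

$$W(k)=\sum_{j\le k}w_j,\qquad H(u)=EW(N_u)=\sum_jw_jF_{j:n}(u).$$

Then $EL=\int_0^1Q\,dH$.

We first prove (5), taking $\theta=0$. For $L_n$ we have $W(k)=\min\{k/(2pn),1\}$, so the weights are nonincreasing and lie in $[0,1/(2pn)]$. Now $H'(u)=nEw_{1+M}$, where $M$ is binomial with parameters $n-1,u$. Hence $H$ is concave and $0\le H'\le1/(2p)$. These facts and Lemma 3(b) give

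$$-\frac{EX^-}{2p}\le EL_n\le[1-H(p)]\frac{EX^+}q.$$

The sum $EX^+/q+EX^-/p$ is the difference of the conditional means of $X_1$ given $U_1>p$ and given $U_1\le p$. It is therefore at most $\sigma/\sqrt{pq}=2\beta\sigma$. By Lemma 2(a),

$$\frac12\le1-H(p)=\frac12+\frac{E(N_p-2pn)^+}{2pn}\le\frac12\Big(1+\frac{q-p}pe^{-2np^2}\Big).$$

This bounds the squared bias by $\sigma^2$ times the first term of (5).

Raising one observation by $t>0$ lowers no order statistic and raises their sum by $t$. It thus changes $L_n$ by at most $t/(2pn)$. Lemma 2(b) gives $\operatorname{Var}L_n\le\sigma^2/(4p^2n)$, and (5) follows.

For the lower bound in (4), let $R_n(L)=\beta^2+D/n$. We may assume that $D\le p^{-2}$, since otherwise there is nothing to prove. Shifting $F$ shows that a finite risk forces $W(n)=1$.

For $Q=\mathbf 1_{(p,1)}$, the statistic $L$ is distributed as $1-W(N_p)$, and both $0$ and $1$ are $p$th quantiles. So $EW(N_p)^2$ and $E[1-W(N_p)]^2$ are both at most $1/4+Dpq/n$. Averaging the two bounds, and applying Jensen's inequality to the second, we get

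$$\operatorname{Var}W(N_p)\le Dpq/n,\qquad H(p)\ge\tfrac12-C/n.\tag{15}$$

Next put $\varepsilon=n^{-3/5}$, $z=n^{-1/5}$, $y=p-\varepsilon$ and $Q=z\mathbf 1_{(y,1)}+\mathbf 1_{(p,1)}$. Then $\theta=1+z$ is a $p$th quantile, and

$$\theta-EL=zH(y)+H(p),\qquad\sigma^2=pq\Big[\Big(1+\frac{zy}p\Big)^2+\frac{z^2y\varepsilon}{p^2q}\Big].$$

Since $\theta-EL\le\sigma\sqrt{R_n(L)}$,

$$zH(y)+H(p)\le\frac12\Big(1+\frac{zy}p\Big)+C\Big(z^2\varepsilon+\frac1n\Big).$$

Together with the second part of (15), this gives

$$H(p)-H(y)\ge\frac\varepsilon{2p}-C\Big(z\varepsilon+\frac1{nz}\Big)=\frac\varepsilon{2p}\,[1-o(1)].$$

As $n\varepsilon^2\to0$, Lemma 2(c) and the first part of (15) give $[H(p)-H(y)]^2\le D\varepsilon^2[1+o(1)]$. Consequently $D\ge1/(4p^2)-o(1)$, uniformly in the weights. □

**Proof of Proposition 3.** Write $H=F_{j:n}$. For $Q=\mathbf 1_{(p,1)}$ we have $P(X_{j:n}=0)=H(p)$ and $\sigma^2=pq$. The choices $\theta=0$ and $\theta=1$ prove (6).

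Now let $p=j/n$, with $j$ and $n$ as stated. The function $H$ is convex up to $(j-1)/(n-1)<p$ and concave afterwards. Lemma 4 of Okolewski and Rychlik (2001) states that $H(p)\le pf_{j:n}(p)$ for these $j$ and $n$. The function $uH'(u)-H(u)$ vanishes at $0$, first increases and then decreases, and is nonnegative at $p$. Hence $H(u)/u$ is nondecreasing on $(0,p]$.

Taking $\theta=0$ and applying both parts of Lemma 3 to $g=Q^2$, we obtain

$$EX_{j:n}^2\le\frac{H(p)\,qE(X^-)^2+[1-H(p)]\,pE(X^+)^2}{pq}.$$

Finally,

$$\mu^2\le(EX^-)^2+(EX^+)^2\le pE(X^-)^2+qE(X^+)^2,$$

so that $\sigma^2\ge qE(X^-)^2+pE(X^+)^2$. This proves the equality in (6). □
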